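# The Convergence Rate of Gaussian Process Interpolation with a Maximum Likelihood Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian process interpolation is considered in its most common form: a Gaussian (squared exponential) kernel whose amplitude and lengthscale maximize the marginal likelihood without constraints. Existing convergence theory does not cover this estimator. We determine its rate on Cartesian grids. For spacing $1/n$ in $[0,1]^d$, and for almost every target of Hölder smoothness $s$, the $L^p$ error is $n^{-\min\{s,\;8s/d,\;s/(3d)+1/p\}+o(1)}$. The same holds almost surely for Matérn sample paths. The method is therefore uniformly consistent, but with the optimal exponent divided by $3d$. Away from the boundary, it attains the optimal exponent if and only if $d\le 8$. We also find the fitted lengthscale, including its constant, and the order of the posterior standard deviation.

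## 1. Introduction

Reconstructing a function from exact evaluations is a basic task in surrogate modeling, Bayesian optimization and probabilistic numerics. The usual procedure assigns the function a Gaussian process prior, selects the hyperparameters by maximizing the *marginal likelihood*, and reports the posterior mean [17, 18]. The usual covariance is the *Gaussian kernel* $\sigma^2\exp(-|x-x'|^2/2\ell^2)$. This choice has long been criticized [8, 19], since its sample paths are analytic and most targets are not. One may hope that fitting $\sigma$ and $\ell$ compensates for the misspecification.

To our knowledge, it has remained open whether the fitted procedure converges for typical targets of finite smoothness, and at what rate. The general error bounds that allow estimated hyperparameters concern kernels of finite smoothness, and confine the estimates to a set on which the constants are uniform [20, 23]. Neither condition holds here. The lengthscale tends to zero, and the error depends exponentially on the square of its ratio to the grid spacing. Even the order of magnitude of the lengthscale is therefore not enough to decide convergence.

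Our main contribution is an answer for Cartesian grids in every dimension. Let $\hat f_n$ be the fitted posterior mean on the grid of spacing $1/n$ in $[0,1]^d$. For almost every $f$ of smoothness $s$,

$$
-\frac{\log\|\hat f_n-f\|_{L^p}}{\log n}\;\longrightarrow\;\min\Big\{\underbrace{\vphantom{\frac sd}s}_{\text{information}},\ \underbrace{\frac{8s}{d}}_{\text{aliasing}},\ \underbrace{\frac{s}{3d}+\frac1p}_{\text{boundary}}\Big\}. \tag{1}
$$

Here "almost every" can mean almost surely under a Matérn process of smoothness $s$, or prevalent in the Hölder space $C^s$.

The rate follows from a second result, which locates the global maximizer of the marginal likelihood:

$$
\hat\ell_n=(1+o(1))\,\frac{2}{\pi n}\sqrt{\frac{s\log n}{d}}. \tag{2}
$$

The two results are linked by a single function $v$ of the lengthscale, the variance of one-step prediction along a grid line. The determinant, the inverse kernel matrix and the interpolation error are all governed by explicit powers of $v$.

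Section 2 introduces the estimator and our assumptions. Section 3 analyzes the marginal likelihood and proves (2) (Proposition 1). Section 4 decomposes the error (Proposition 2) and proves (1) (Theorem 1). Section 5 interprets the three exponents and discusses related work. Standard tools are collected in the appendices.

## 2. Preliminaries

Fix $d\ge1$ and $s>0$, and let $D=[0,1]^d$. The data are the $N=(n+1)^d$ values $y=(f(j/n))_{j\in\{0,\dots,n\}^d}$.

### 2.1. The Estimator

Let $\mathbf K_\ell$ be the Gram matrix of $\exp(-|x-x'|^2/2\ell^2)$ on the grid. The marginal likelihood is the density of $\mathcal N(0,\sigma^2\mathbf K_\ell)$ at $y$. It is maximized in $\sigma^2$ at $y^\top\mathbf K_\ell^{-1}y/N$, after which it remains to minimize

$$
\mathcal E(\ell)=(\det\mathbf K_\ell)^{1/N}\,\frac{y^\top\mathbf K_\ell^{-1}y}{N},\qquad \ell\in(0,\infty).
$$

Let $\hat\ell_n$ be the smallest global minimizer, or $1$ if this does not exist, and let $\hat\sigma_n$ be the corresponding amplitude.

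The posterior mean $I_\ell f$ is the interpolant of $f$ from the span of the kernels centered at the nodes. We write the posterior variance as $\sigma^2P_\ell(x)^2$, and set $\hat f_n=I_{\hat\ell_n}f$.

### 2.2. Targets

The target $f$ is a Gaussian process on $D$ with arbitrary mean. It need not be stationary. Two assumptions express that its smoothness is exactly $s$.

**Assumption 1 (Smoothness).** Almost surely, $f\in C^{s'}(D)$ for every $s'<s$.

**Assumption 2 (Nondegeneracy).** There is a sequence $\kappa_n=n^{-s+o(1)}$ such that the covariance matrix of $f$ is at least $\kappa_n^2I$ on every finite set with pairwise distances at least $1/(4n)$.

**Running Example (Matérn Perturbations).** Let $f=f_0+\varepsilon Z$, where $f_0\in C^s(D)$ and $\varepsilon>0$ are arbitrary, and $Z$ is a centered stationary Gaussian process with spectral density comparable to $(1+|\omega|)^{-2s-d}$. Assumption 1 follows from Kolmogorov's continuity criterion.

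Assumption 2 is also standard [22, Chapter 12]. Take a smooth even $\chi$ supported in the ball of radius $1/4$, with $\chi(0)=1$. On a set as in the assumption, the Gram matrix of $\chi(n\,\cdot)$ is the identity. Its Fourier transform satisfies
$$
n^{-d}|\hat\chi(\omega/n)|\le Cn^{2s}(1+|\omega|)^{-2s-d}.
$$
Comparing the two quadratic forms gives $\kappa_n=cn^{-s}$.

### 2.3. Grid Units

Write $t=nx$, $a=(n\ell)^{-2}$ and $q=e^{-a}$. We regard $\mathcal E$ as a function of either $\ell$ or $a$. Then $\mathbf K_\ell=K^{\otimes d}$, where $K=(q^{(i-j)^2/2})_{i,j=0}^n$. Define

$$
v_k=\prod_{i=1}^k(1-q^i),\qquad v=\lim_{k\to\infty}v_k,\qquad G=\prod_{k=0}^nv_k^{1/(n+1)}.
$$

The function $-\log(1-e^{-z})$ is decreasing, is at most $\log(2/z)$ on $(0,1]$, and has integral $\sum_{l\ge1}q^{kl}/l^2$ over $[ak,\infty)$. Comparing sums with integrals gives

$$
0\le\log\frac{v_k}{v}\le\frac{\pi^2}{6a}\,q^k\quad(a>0),\qquad\quad v\le\frac{2e}{a}\,e^{-\pi^2/6a}\quad(a\le1). \tag{3}
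$$

In particular, $G\ge v\ge e^{-\pi^2/6a}$ for all $a>0$.

Most of the analysis takes place in the *window*
$$
\mathcal W_n=\{a:(\log n)^{-2}\le a\le(\log n)^{-1/2}\}.
$$
We write $A\lesssim B$ if $A\le(\log n)^CB$ for some constant $C$ and all large $n$, uniformly in $a\in\mathcal W_n$ and in any spatial or frequency variable. The threshold on $n$ may depend on the sample path. We write $A\approx B$ if both $A\lesssim B$ and $B\lesssim A$. Thus $a\approx1-q\approx1$. With $J=\lceil a^{-1}\log(1/a)\rceil$, (3) yields

$$
v\approx e^{-\pi^2/6a},\qquad G\approx v,\qquad v\le v_k\le e^2v\quad\text{for }k\ge J. \tag{4}
$$

On the window, $v$ tends to zero faster than every power of $1/\log n$. So does $\beta:=\exp(-\sqrt{\log n})$.

Let $b=(\log n)^5$, and call $t\in[0,n]$ *interior* if $b\le t\le n-b$. For large $n$ and $a\in\mathcal W_n$,

$$
J+1\le b,\qquad q^{b/4}\le v^{100}. \tag{5}
$$

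As in [13], we compare $f$ with a band-limited function. Appendix C provides $g=g_n$ on $\mathbb R^d$, with Fourier transform supported in $[-\beta,\beta]^d$, such that

$$
\|g\|_\infty\le C,\qquad\|g\|_2^2\le Cn^d,\qquad\delta_n:=\sup_{x\in D}|g(nx)-f(x)|\le n^{-s+o(1)}. \tag{6}
$$

## 3. The Marginal Likelihood

On an equispaced grid, $K$ has an explicit triangular factorization, which Loh and Lam [11] used to study the well-specified model. We include the short proof.

**Lemma 1 (Factorization).** *Let $\Phi$ be the unit lower triangular matrix with entries*
$$
\Phi_{k,k-j}=(-1)^jq^{j/2}\frac{v_k}{v_jv_{k-j}},\qquad 0\le j\le k\le n.
$$
*Then $K^{-1}=\Phi^\top\operatorname{diag}(v_0,\dots,v_n)^{-1}\Phi$. In particular, $(\det\mathbf K_\ell)^{1/N}=G^d$.*

*Proof.* By the $q$-binomial theorem (A.1),
$$
\sum_{i=0}^k\Phi_{ki}\,q^{(t-i)^2/2}=(-1)^kq^{(k+t^2)/2}\prod_{i=0}^{k-1}(1-q^{i-t}).
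$$
This vanishes at $t=0,\dots,k-1$ and equals $v_k$ at $t=k$. Hence $\Phi K\Phi^\top$ is upper triangular with diagonal $(v_k)$. Being symmetric, it is diagonal. ∎

**Lemma 2 (Spectrum).**

(a) *For all $a>0$, $\|K\|\le1+\sqrt{2\pi/a}$.*

(b) *On $\mathcal W_n$, $\|K^{-1}\|\lesssim v^{-3}$ and $\operatorname{tr}K^{-1}\gtrsim nv^{-3}$.*

(c) *For $a\le1$, $G\|K^{-1}\|\ge4^{\lfloor\min(n,1/a)/10\rfloor}\max\{1,(an)^{-n/2}\}$.*

*Proof.* Part (a) follows by bounding the row sums.

For (b), we have $|\Phi_{k,k-j}|\le q^{j/2}/v$. All absolute row and column sums of $\Phi$ are therefore $\lesssim1/v$, and $\|K^{-1}\|\le\|\Phi\|^2/v\lesssim v^{-3}$. For $2J\le k\le n$, (4) and $q^J\ge aq$ give $\Phi_{k,k-J}^2/v_k\gtrsim v^{-3}$. Summing over $k$ bounds the trace.

For (c), put $\theta=\min(1,an)$ and $j=\lfloor\min(n,1/a)/10\rfloor$. Since $1-q^i\le\theta$ for $i\le n$, we have $v_k/v_n\ge\theta^{-(n-k)}$, and so $G/v_n\ge\theta^{-n/2}$. For $1\le i\le j$,
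$$
1-q^{n-j+i}\ge1-e^{-an/2}\ge0.39\,\theta,\qquad1-q^i\le\theta/10,\qquad q^{1/2}\ge0.6.
$$
Consequently,
$$
|\Phi_{n,n-j}|=\prod_{i=1}^j q^{1/2}\,\frac{1-q^{n-j+i}}{1-q^i}\ge2^j.
$$
The claim follows from $\|K^{-1}\|\ge\Phi_{n,n-j}^2/v_n$. ∎

The next lemma extends lower bounds from countably many lengthscales to all of them.

**Lemma 3 (Monotonicity).** *For every $y$, the function $\ell\mapsto\ell^{(n+1)d}\mathcal E(\ell)$ is nondecreasing.*

*Proof.* The kernel $\ell^{-d}\exp(-|x|^2/2\ell^2)$ has Fourier transform $(2\pi)^{d/2}e^{-\ell^2|\omega|^2/2}$. Hence $\ell^{-d}\mathbf K_\ell$ decreases in the positive semidefinite order, and $\ell^dy^\top\mathbf K_\ell^{-1}y$ is nondecreasing. Also, $(1-e^{-ai})/a$ decreases in $a$. So each $\ell^{2k}v_k$ increases in $\ell$, and so does $\ell^nG$. ∎

In the window, $\mathcal E$ will behave like $v^d+n^{-2s}v^{-2d}$. The first term comes from the smooth part of the target and the second from its fluctuations at the grid scale. The estimator balances them.

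**Proposition 1 (Fitted Hyperparameters).** *Under Assumptions 1 and 2, almost surely, $\mathcal E$ attains its minimum for all large $n$, and every minimizer lies in $\mathcal W_n$ and satisfies*
$$
v=n^{-2s/(3d)+o(1)}.
$$
*Consequently (2) holds, and $\hat\sigma_n=n^{o(1)}$.*

*Proof.* Write $\mathcal E=y^\top My/N$, where $M=(GK^{-1})^{\otimes d}$.

*An upper bound.* Split $y$ into the node values of $g$ and a remainder with entries at most $\delta_n$ in modulus. By (6), (C.1) and Lemma 2(b),
$$
\mathcal E\le\frac{2G^d}{N}\Big(\|g\|_{\mathcal H}^2+N\delta_n^2\|K^{-1}\|^d\Big)\lesssim v^d+\delta_n^2v^{-2d}\quad\text{on }\mathcal W_n.
$$
At $a_*=\pi^2d/(4s\log n)$ we have $v\approx n^{-2s/(3d)}$, so

$$
\mathcal E(a_*)\le n^{-2s/3+o(1)}. \tag{7}
$$

*Short lengthscales.* Almost surely $|y|^2/N\to\|f\|_{L^2}^2>0$. Lemma 2(a) then gives

$$
\mathcal E\ge(\log n)^{-C}v^d\qquad\text{for all }a\ge(\log n)^{-2}. \tag{8}
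$$

If $a>(\log n)^{-1/2}$, then $v\ge e^{-2\sqrt{\log n}}$, and hence $\mathcal E\ge n^{-o(1)}$.

*Long lengthscales.* Let $a_i=(\log n)^{-2}e^{-i/n}$ for $i\ge0$. By Lemma 2(c), at $a_i$,
$$
\|M\|\ge e^{c(\log n)^2}\max\{1,e^{(i-n\log n)/2}\}.
$$
The second inequality in (B.2) gives
$$
\sum_{i\ge0}\mathbb P(\mathcal E(a_i)\le1)\le C\sqrt N\,\kappa_n^{-1}\,n\log n\;e^{-c(\log n)^2/2},
$$
which is summable in $n$. By Lemma 3, $\mathcal E(a)\ge e^{-d}\mathcal E(a_i)$ for $a_{i+1}\le a\le a_i$. The Borel–Cantelli lemma now shows that, eventually, $\mathcal E\ge e^{-d}$ for all $a\le(\log n)^{-2}$.

*The window.* On $\mathcal W_n$, Lemma 2(b) gives $\operatorname{tr}M\gtrsim Nv^{-2d}$ and $\|M\|\lesssim v^{-2d}$. By the first inequality in (B.2), for each fixed $a$ the bound

$$
\mathcal E\gtrsim\kappa_n^2v^{-2d} \tag{9}
$$

fails with probability at most $\exp(-N/(\log n)^C)$. Apply this at the $O(n\log\log n)$ points $(\log n)^{-1/2}e^{-i/n}$ that lie in $\mathcal W_n$. Between consecutive points, $1/a$ changes by $o(1)$. Lemma 3, (4) and Borel–Cantelli show that (9) eventually holds on all of $\mathcal W_n$.

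By (7), both regions outside the window are excluded, so the continuous function $\mathcal E$ attains its minimum in $\mathcal W_n$. Comparing (7) with (8) and (9) shows that $v^d$ and $\mathcal E$ both equal $n^{-2s/3+o(1)}$ at any minimizer. Then (4) gives $a/a_*\to1$, which is (2). Finally, $\hat\sigma_n^2=\mathcal E/G^d=n^{o(1)}$. ∎

## 4. The Rate of Convergence

We first study interpolation in one variable on the nodes $0,\dots,n$, with $a\in\mathcal W_n$. As observed by Platte and Driscoll [14], the interpolants are the functions $q^{t^2/2}\times(\text{polynomial of degree at most }n\text{ in }w)$, where $w=q^{-t}$. Lagrange's formula gives the cardinal functions

$$
L_j(t)=q^{(t^2-j^2)/2}\prod_{i\ne j}\frac{1-q^{i-t}}{1-q^{i-j}}=\frac{(-1)^j\,W(t)}{2v_jv_{n-j}\sinh(a(j-t)/2)}, \tag{10}
$$

where $W(t)=q^{t(t+1)/2}\prod_{i=0}^n(1-q^{i-t})$. In $d$ variables, the cardinal functions are products of these. Let $\Lambda(t)=\sum_j|L_j(t)|$.

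**Lemma 4 (Lebesgue Function).** *For $t=m+u$ with $m\in\{0,\dots,n-1\}$ and $u\in[0,1]$,*

$$
|W(t)|\approx u(1-u)\,v_mv_{n-m-1}\lesssim v. \tag{11}
$$

*Moreover, $\Lambda(t)\lesssim1/v$ on $[0,n]$, and $\Lambda(t)\lesssim1$ for interior $t$.*

*Proof.* Since $\sum_{i\le m}(t-i)=t(t+1)/2+u(1-u)/2$,
$$
|W(t)|=q^{-u(1-u)/2}\prod_{i=0}^n(1-q^{|t-i|}).
$$
The factors with $i=m,m+1$ have product $\approx u(1-u)$. Those with $i<m$ have product between $v_m$ and $v_m/(1-q)$. The same holds for those with $i>m+1$, with $v_{n-m-1}$ in place of $v_m$. At least one of $m$ and $n-m-1$ is at least $J$, so (11) follows from (4).

Next, $v_jv_{n-j}\ge v^2$ and $\sinh(a|j-t|/2)\gtrsim u(1-u)q^{-|j-t|/2}$. Summing (10) gives $\Lambda(t)\lesssim v_mv_{n-m-1}/v^2$. For interior $t$, both indices are at least $J$. ∎

Boundary effects arise because kernels centered outside the grid are unavailable. For $k\in\mathbb Z$, let $R_k(t)$ be $q^{(t-k)^2/2}$ minus its interpolant. Thus $R_k=0$ for $0\le k\le n$, and $R_{n-k}(n-t)=R_k(t)$.

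**Lemma 5 (Exterior Translates).** *We have*
$$
\sum_{k<0}q^{-|t-k|/4}|R_k(t)|\lesssim v^{1/2}q^{t/4}\quad(0\le t\le n),\qquad\Big|\sum_{k<0}R_k(t)\Big|\gtrsim v^{1/2}\quad(\tfrac14\le t\le\tfrac34).
$$

*Proof.* The error of polynomial interpolation of $(w-\zeta)^{-1}$ at the points $w_j=q^{-j}$ is
$$
\frac1{w-\zeta}\prod_{j=0}^n\frac{w_j-w}{w_j-\zeta}.
$$
The coefficient of $\zeta^i$ is the error for $w^{-1-i}$. Multiplying it by $q^{t^2/2+(1+i)^2/2}$ gives

$$
R_{-1-i}(t)=W(t)\,q^{t/2}\,q^{(1+i)^2/2}\,h_i(t),\qquad i\ge0, \tag{12}
$$

where $h_i(t)$ is the coefficient of $\zeta^i$ in $(1-\zeta q^t)^{-1}\prod_{j=0}^n(1-\zeta q^j)^{-1}$. By (A.2) and (4),
$$
h_i(t)=\sum_{l=0}^iq^{t(i-l)}\frac{v_{n+l}}{v_nv_l}\in\Big[\frac{e^{-2}}{v_i},\frac{i+1}{v_i}\Big].
$$
For $c\in\{1,3/2\}$, Euler's identity (A.3) and $\int_0^\infty\log(1+e^{-z})\,dz=\pi^2/12$ give

$$
\sum_{i\ge0}\frac{q^{i(i-1)/2+ci}}{v_i}=\prod_{i\ge0}(1+q^{c+i})=e^{\pi^2/12a+O(1)}\approx v^{-1/2}. \tag{13}
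$$

Note that $(1+i)^2/2=i(i-1)/2+3i/2+1/2$. The upper bound follows from (11), (12), the estimate $(i+1)q^{i/4}\lesssim1$, and (13) with $c=1$.

For the lower bound, all the terms (12) have the sign of $W(t)$, and $|W(t)|\approx v$ on $[\frac14,\frac34]$. Apply (13) with $c=3/2$. ∎

At the point $t$, interpolation multiplies $e^{\mathrm i\omega t}$ by
$$
T_t(\omega)=\sum_jL_j(t)e^{\mathrm i\omega(j-t)}.
$$
Set $\eta(t)=v^{12}$ for interior $t$, and $\eta(t)=v^{1/2}$ otherwise.

**Lemma 6 (Low Frequencies).**

(a) *For $t\in[0,n]$ and complex $|\omega|\le a/4$, we have $|1-T_t(\omega)|\lesssim\eta(t)$.*

(b) *For interior $t$ with fractional part in $[\frac14,\frac34]$, we have $1-T_t(0)\gtrsim v^{12}$.*

(c) *For $t\in[\frac14,\frac34]$, we have $|1-T_t(0)|\gtrsim v^{1/2}$.*

*Proof.* Poisson summation gives, for all complex $\omega$,
$$
\sum_{k\in\mathbb Z}e^{\mathrm i\omega k}q^{(t-k)^2/2}=\sqrt{2\pi/a}\;e^{-\omega^2/2a}e^{\mathrm i\omega t}A_t(\omega),\qquad A_t(\omega)=\sum_{l\in\mathbb Z}e^{-2\pi l(\pi l+\omega)/a}e^{2\pi\mathrm ilt}.
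$$
At the nodes, $A_t=A_0$. Subtracting from each side its interpolant and rearranging, we obtain

$$
1-T_t=\frac{A_0-A_t+B_t}{A_0},\qquad B_t(\omega)=\sqrt{a/2\pi}\;e^{\omega^2/2a}\sum_ke^{\mathrm i\omega(k-t)}R_k(t). \tag{14}
$$

For $|\omega|\le a/4$, we have $|A_t(\omega)-1|\le Ce^{-2\pi^2/a}\approx v^{12}$. Lemma 5 and its reflection give
$$
|B_t(\omega)|\lesssim v^{1/2}\big(q^{t/4}+q^{(n-t)/4}\big).
$$
For interior $t$, this is $\lesssim v^{100}$ by (5). Part (a) follows.

Part (b) follows from these bounds and the identity
$$
A_0(0)-A_t(0)=4\sum_{l\ge1}e^{-2\pi^2l^2/a}\sin^2(\pi lt).
$$
For (c), the terms with $k<0$ contribute $\gtrsim v^{1/2}$ in modulus to the numerator in (14), and all other terms contribute $\lesssim v^{12}$. ∎

We can now return to $d$ variables. The next estimate is deterministic and uniform over the window, so it applies to a lengthscale chosen from the data.

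**Proposition 2 (Error Decomposition).** *For $a\in\mathcal W_n$, $x\in D$ and $t=nx$,*

$$
\Big|I_\ell f(x)-f(x)\prod_{r=1}^dT_{t_r}(0)\Big|\lesssim\beta\sum_{r=1}^d\eta(t_r)+\delta_n\prod_{r=1}^d\Lambda(t_r). \tag{15}
$$

*Proof.* For scalar $\tau$, let $\mu_k(\tau)=\sum_jL_j(\tau)(j-\tau)^k/k!$, so that $T_\tau(\omega)=\sum_k\mu_k(\tau)(\mathrm i\omega)^k$. For $k\ge1$, Cauchy's estimate gives
$$
|\mu_k(\tau)|\le(4/a)^k\max_{|\omega|=a/4}|1-T_\tau(\omega)|.
$$
Since $\beta/a\to0$, Lemma 6(a) yields $|\mu_0(\tau)|\le2$ and $\sum_{k\ge1}\beta^k|\mu_k(\tau)|\lesssim\beta\eta(\tau)$.

Expand the entire function $g$ about $t$. The value of its interpolant at $t$ is
$$
\sum_{\alpha\in\mathbb N_0^d}\partial^\alpha g(t)\prod_{r=1}^d\mu_{\alpha_r}(t_r).
$$
The term $\alpha=0$ is $g(t)\prod_rT_{t_r}(0)$. By Bernstein's inequality $|\partial^\alpha g|\le\beta^{|\alpha|}\|g\|_\infty$, the other terms total $\lesssim\beta\sum_r\eta(t_r)$. Replacing $g(n\,\cdot)$ by $f$ costs at most $2\delta_n\prod_r\Lambda(t_r)$. ∎

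The last ingredient concerns the posterior variance $P(t)^2$ in one variable, at unit amplitude.

**Lemma 7 (Posterior Variance).** *For interior $t$, we have $v^3\sin^2(\pi t)\lesssim P(t)^2\lesssim v^3$.*

*Proof.* The function
$$
\psi(z)=\sin(\pi z)\,\frac{\sin(a(z-t))}{a(z-t)}
$$
vanishes at the nodes, has spectrum in $[-\pi-a,\pi+a]$, and satisfies $\|\psi\|_2^2\le\pi/a$. By (C.1), $\|\psi\|_{\mathcal H}^2\lesssim e^{\pi^2/2a}\approx v^{-3}$. The lower bound follows from $|\psi(t)|\le P(t)\|\psi\|_{\mathcal H}$.

For the upper bound, use the spectral representation
$$
P(t)^2=(2\pi a)^{-1/2}\int_{\mathbb R}|1-T_t(\omega)|^2e^{-\omega^2/2a}\,d\omega.
$$
Since $|T_t|\le\Lambda(t)\lesssim1$, the range $|\omega|>\pi$ contributes $\lesssim v^3$. For real $|\omega|\le\pi$, the quantities in (14) satisfy
$$
A_0\ge1,\qquad|A_0-A_t|\le Ce^{-2\pi(\pi-|\omega|)/a},\qquad|B_t|\lesssim v^{-3}v^{100}.
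$$
As $4\pi(\pi-|\omega|)+\omega^2/2\ge\pi^2/2$, this range also contributes $\lesssim v^3$. ∎

These estimates combine to give the main result.

**Theorem 1.** *Under Assumptions 1 and 2, almost surely, for every $p\in[1,\infty]$ and every closed cube $Q\subset(0,1)^d$ of positive volume,*

$$
\begin{aligned}
\|\hat f_n-f\|_{L^p(D)}&=n^{-\min\{s,\;8s/d,\;s/(3d)+1/p\}+o(1)},\\
\|\hat f_n-f\|_{L^p(Q)}&=n^{-\min\{s,\;8s/d\}+o(1)},\\
\|\hat\sigma_nP_{\hat\ell_n}\|_{L^p(Q)}&=n^{-s/d+o(1)}.
\end{aligned}
$$

*Proof.* It suffices to treat cubes with rational vertices. By Proposition 1, at the fitted lengthscale,
$$
v^{12}=n^{-8s/d+o(1)},\qquad v^{1/2}=n^{-s/(3d)+o(1)},\qquad v^{3/2}=n^{-s/d+o(1)}.
$$
For large $n$ and $x\in Q$, every coordinate of $t=nx$ is interior.

*Upper bounds.* By (15) and Lemma 6(a),
$$
|I_\ell f-f|\lesssim\sum_r\eta(t_r)+\delta_n\prod_r\Lambda(t_r).
$$
The non-interior values of each $x_r$ have measure $2b/n$. By Lemma 4, throughout the window,

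$$
\begin{aligned}
\|I_\ell f-f\|_{L^p(Q)}&\lesssim\delta_n+v^{12},\\
\|I_\ell f-f\|_{L^p(D)}&\lesssim\delta_n+v^{12}+v^{1/2}n^{-1/p}+\delta_nv^{-d}n^{-d/p}.
\end{aligned}\tag{16}
$$

At the fitted lengthscale, the last term is at most $n^{-s/3-d/p+o(1)}$. Its exponent is $d$ times that of the preceding term, so it can be dropped.

*The lower bound with exponent $s$.* Fix $u\in[\frac14,\frac34]^d$, and consider the points $(j+u)/n$ in the grid cells contained in $Q$. There are at least $cn^d$ of them. Together with the nodes they are $1/(4n)$-separated, so the decomposition (B.1) applies to the values of $f$ there.

Condition on $Y'$ and on the coordinates of $\xi$ at the nodes. This fixes $\hat f_n$, and the errors at the shifted points become independent Gaussians of variance $\kappa_n^2$. Each has modulus at most $\kappa_n/4$ with probability at most $1/5$. By Hoeffding's inequality, at least half exceed $\kappa_n/4$, except with probability $e^{-c'n^d}$.

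By Fubini's theorem and Markov's inequality, this holds for at least half of all $u$, except with probability $2e^{-c'n^d}$. Hence, almost surely for large $n$, the error exceeds $\kappa_n/4$ on a subset of $Q$ of measure bounded below.

*The lower bound with exponent $8s/d$.* This is needed only for $d>8$, in which case $\delta_n/v^{12}$ decays polynomially. Almost surely, $|f|$ is bounded below on a ball about the center of $Q$. Consider the points of this ball at which every $t_r$ has fractional part in $[\frac14,\frac34]$. Their measure is bounded below, and Lemma 6(a,b) gives $1-\prod_rT_{t_r}(0)\gtrsim v^{12}$ there.

The right side of (15) is $\lesssim\beta v^{12}+\delta_n$, which is smaller than $v^{12}$ by more than any power of $\log n$. So $|\hat f_n-f|\gtrsim v^{12}$ on this set.

*The boundary lower bound for $d\ge2$.* Almost surely, $|f|$ is bounded below near $(0,\frac12,\dots,\frac12)$. The nearby points with $t_1\in[\frac14,\frac34]$ have measure at least $c/n$. There, Lemma 6(a,c) gives $|1-\prod_rT_{t_r}(0)|\gtrsim v^{1/2}$.

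The right side of (15) is $\lesssim\beta v^{1/2}+\delta_n/v$. This is again negligible, because $\delta_n/v^{3/2}\le n^{-s+s/d+o(1)}$. Therefore $\|\hat f_n-f\|_{L^p(D)}\gtrsim v^{1/2}n^{-1/p}$.

*The boundary lower bound for $d=1$.* Now $v^{1/2}$ and $n^{-s}/v$ have the same exponent, so cancellation must be excluded. Fix $\epsilon\in(0,1)$ and an integer $k\ge(4s+8)/\epsilon$. Implied constants may depend on $k$. For fixed $a\in[a_*/2,2a_*]$ and $u\in[\frac14,\frac34]$, let
$$
e_m(a,u)=(I_\ell f-f)\big((m+u)/n\big),\qquad0\le m<k.
$$
Apply (B.1) to the nodes and these $k$ points, and condition on everything except the coordinates of $\xi$ at the nodes $J+1,\dots,J+k$. Then $(e_m)$ is an affine function of these coordinates, with matrix $\kappa_n(L_j(m+u))_{m,j}$.

In (10) we have $|W(m+u)|\approx v$ and $v_jv_{n-j}\approx v^2$. In Cauchy's determinant (A.4), each factor of the numerator is at least $a/2$. Each factor of the denominator is at most $\sinh(a(J+k)/2)\lesssim1$. Thus $|\det(L_j(m+u))|\gtrsim v^{-k}$, and bounding the Gaussian density gives

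$$
\mathbb P\Big(\max_m|e_m(a,u)|\le n^{-\epsilon}\kappa_n/v\Big)\lesssim n^{-k\epsilon}. \tag{17}
$$

Take a net in $[a_*/2,2a_*]$ of mesh $n^{-4s-5}$, and call $u$ *bad* if the event in (17) occurs at some net point. For large $n$, each $u$ is bad with probability at most $n^{-2}$. By Fubini, Markov and Borel–Cantelli, almost surely the bad values of $u$ eventually have measure at most $1/4$.

To pass from the net to the fitted value, use $|\partial_a\log|1-e^{-az}||\le|z|+1/a$. The product formula (10) then gives $|\partial_aL_j|\le3n^2|L_j|$. Since $v\ge n^{-4s/3}$ on this interval, Lemma 4 gives $|\partial_ae_m|\le n^{2s+3}$ for large $n$. Moving from the fitted $a$ to the nearest net point therefore changes $e_m$ by at most $n^{-2s-2}$, and changes $v$ by a factor $n^{o(1)}$.

It follows that $|\hat f_n-f|\ge n^{-s/3-\epsilon-o(1)}$ on a set of measure at least $1/(4n)$. Letting $\epsilon\to0$ along a sequence proves the bound.

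*The posterior standard deviation.* The product structure gives $P_\ell(x)^2=1-\prod_r(1-P(t_r)^2)$. This lies between $\max_rP(t_r)^2$ and $\sum_rP(t_r)^2$. By Lemma 7, $\|P_\ell\|_{L^p(Q)}\approx v^{3/2}$, and $\hat\sigma_n=n^{o(1)}$ by Proposition 1. ∎

The theorem also has a form that refers to no particular process. A Borel subset $S$ of a Banach space is *prevalent* [6] if there is a random element $Z$ with tight law such that $\mathbb P(f_0+Z\in S)=1$ for every $f_0$. In finite dimensions, this means that the complement of $S$ has Lebesgue measure zero.

**Corollary 1 (Almost Every Target).** *The functions $f\in C^s(D)$ satisfying (2) and the conclusions of Theorem 1 form a prevalent set.*

*Proof.* The set is Borel, since by monotonicity the conclusions need only be checked for countably many $p$ and $Q$. Let $Z_k$ be independent Matérn processes of smoothness $s+1/k$, and put
$$
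Z=\sum_{k\ge1}\frac{2^{-k}Z_k}{1+\mathbb E\|Z_k\|_{C^s}}.
$$
Each $Z_k$ lies in $C^{s+1/(2k)}(D)$, which embeds compactly in $C^s(D)$. The series therefore converges almost surely in a closed separable subspace, and its law is Gaussian and tight.

By the running example, the covariance of $Z$ on $1/(4n)$-separated sets is at least $c_kn^{-2s-2/k}I$ for every $k$. Hence $f_0+Z$ satisfies Assumptions 1 and 2 for every $f_0\in C^s(D)$. ∎

**Running Example (Matérn 3/2).** For $s=3/2$ and $d=2$, the interior error is $n^{-3/2+o(1)}$. Over the whole square, the $L^2$ error is $n^{-3/4+o(1)}$ and the uniform error is $n^{-1/4+o(1)}$.

## 5. Discussion

### 5.1. Interpreting the Rate

Each exponent in (1) has a separate cause.

**(I) Information.** The lower bound with exponent $s$ applies to every estimator built from the grid values, and piecewise polynomial interpolation attains it. The fitted Gaussian kernel matches it in $L^2(D)$ exactly when $d\le8$ and $s\le3d/(6d-2)$.

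**(II) Aliasing.** Lattice sums of Gaussians reproduce constants only up to a ripple of size $v^{12}$, the saturation error studied by Maz'ya and Schmidt [12]. The marginal likelihood limits the lengthscale through the highest grid frequency $(\pi,\dots,\pi)$, whose squared norm grows with $d$. The ripple has frequency $(2\pi,0,\dots,0)$, whose norm does not. For $d>8$ the fitted lengthscale is too short to suppress the ripple. This loss is due to the tuning rule: by (16), choosing $v=n^{-s/12}$ gives the optimal interior exponent in every dimension.

**(III) Boundary.** Near a face, the error for constants rises to $v^{1/2}$. Boyd [2] observed numerically that saturation is much larger on an interval than on the line, and Lemma 6 gives its exponential order. By (16), choosing $v=n^{-2s/(2d+1)}$ gives uniform error at most $n^{-s/(2d+1)+o(1)}$. Maximum likelihood matches this exponent for $d=1$ and is strictly worse for $d\ge2$.

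### 5.2. Error Bars and Related Work

At a fixed lengthscale, the posterior variance of the Gaussian kernel can collapse super-exponentially, which is part of the case made against it by Karvonen and Oates [8]. Theorem 1 shows that joint maximum likelihood prevents this collapse in our setting. For $d=1$, the interior error bars have the same exponent as the error. For $d\ge2$, they are too wide by a power of $n$.

Likelihood estimation for the Gaussian kernel has been studied in the well-specified model by Loh and Lam [11] and, with observation noise, by Qaqish, Banerjee and Li [16]. For deterministic responses, Xu and Stein [24] analyze the amplitude, and Pramanick and Karvonen [15] study the lengthscale. These two works are the closest to ours in setting. Karvonen and Oates [7] show that the lengthscale estimate can be infinite, a possibility that Proposition 1 excludes for our targets.

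Results for fitted kernels of finite smoothness appear in [3, 9, 20, 23]. Gaussian kernels are known to achieve optimal or nearly optimal rates with a prescribed lengthscale on an infinite lattice [5], and with a hierarchical prior in noisy regression [21]. Theorem 1 shows that this does not carry over to maximum likelihood interpolation on a cube.

Our results concern Cartesian grids, a single lengthscale, zero prior mean and exact interpolation. They hold for almost every target and make no claim about the exceptional set. The constants $3d$ and $8$ come from the geometry of the grid, and we do not expect them to persist for other designs. Scattered designs, separate lengthscales for each coordinate and the effect of a nugget are not treated.

## Appendix A. Algebraic Identities

The following are the two finite forms of the $q$-binomial theorem and Euler's limiting case [4, Chapter 1]:

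$$
\prod_{i=0}^{k-1}(1+zq^i)=\sum_{i=0}^k\frac{v_k}{v_iv_{k-i}}\,q^{i(i-1)/2}z^i, \tag{A.1}
$$

$$
\prod_{j=0}^n(1-zq^j)^{-1}=\sum_{l\ge0}\frac{v_{n+l}}{v_nv_l}\,z^l\qquad(|z|<1), \tag{A.2}
$$

$$
\prod_{i\ge0}(1+zq^i)=\sum_{i\ge0}\frac{q^{i(i-1)/2}}{v_i}\,z^i. \tag{A.3}
$$

Cauchy's determinant formula, applied to the variables $e^{2x_i}$ and $e^{2z_j}$, gives

$$
\Big|\det\Big(\frac1{\sinh(x_i-z_j)}\Big)\Big|=\frac{\prod_{i<j}|\sinh(x_i-x_j)|\,|\sinh(z_i-z_j)|}{\prod_{i,j}|\sinh(x_i-z_j)|}. \tag{A.4}
$$

## Appendix B. Gaussian Vectors

A Gaussian vector $Y$ with arbitrary mean and covariance at least $\kappa^2I$ satisfies

$$
Y\overset{\mathrm{law}}{=}Y'+\kappa\xi, \tag{B.1}
$$

where $\xi$ is standard Gaussian and independent of the Gaussian vector $Y'$. For $M$ positive definite and $z>0$,

$$
\mathbb P\big(Y^\top MY\le\tfrac12\kappa^2\operatorname{tr}M\big)\le\exp\Big(-\frac{\operatorname{tr}M}{16\|M\|}\Big),\qquad\mathbb P(Y^\top MY\le z)\le\sqrt{\frac{z}{\kappa^2\|M\|}}. \tag{B.2}
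$$

For the first bound, Anderson's inequality [1] reduces the claim to $Y=\kappa\xi$. By [10, Lemma 1],
$$
\mathbb P\big(\xi^\top M\xi\le\operatorname{tr}M-2\sqrt{x\operatorname{tr}M^2}\big)\le e^{-x},
$$
and it remains to use $\operatorname{tr}M^2\le\|M\|\operatorname{tr}M$. For the second bound, project $Y$ onto a leading eigenvector of $M$ and bound the resulting density by $1/(\sqrt{2\pi}\kappa)$.

## Appendix C. Band-Limited Functions

To construct $g$ in (6), extend $f$ by higher-order reflection and a cutoff to a compactly supported $F$ that belongs to $C^{s'}(\mathbb R^d)$ for all $s'<s$. Let $\rho$ be a real Schwartz function whose Fourier transform is supported in $[-1,1]^d$ and equals $1$ near the origin. Put
$$
g(t)=\int F\Big(\frac tn-\frac z{n\beta}\Big)\rho(z)\,dz.
$$
Its spectrum lies in $[-\beta,\beta]^d$, and Young's inequality gives the two norm bounds. All moments of $\rho$ of positive order vanish, so Taylor's theorem gives $\delta_n\le C_{s'}(n\beta)^{-s'}$ for every $s'<s$. This proves (6).

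Let $\mathcal H$ be the reproducing kernel Hilbert space of $e^{-a|t-t'|^2/2}$ on $\mathbb R^d$. The kernel has Fourier transform $(2\pi/a)^{d/2}e^{-|\omega|^2/2a}$. Hence any $\psi\in L^2$ with spectrum in $[-\Omega,\Omega]^d$ satisfies

$$
\|\psi\|_{\mathcal H}^2\le(a/2\pi)^{d/2}\,e^{d\Omega^2/2a}\,\|\psi\|_2^2. \tag{C.1}
$$

We also use two standard properties [22]. If $z$ is the vector of node values of $\psi\in\mathcal H$, then $z^\top\mathbf K_\ell^{-1}z\le\|\psi\|_{\mathcal H}^2$. If $z=0$, then $|\psi(nx)|\le P_\ell(x)\|\psi\|_{\mathcal H}$.

## References

[1] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 1955.

[2] J. P. Boyd. Error saturation in Gaussian radial basis functions on a finite interval. *J. Comput. Appl. Math.* 234, 2010.

[3] Y. Chen, H. Owhadi and A. M. Stuart. Consistency of empirical Bayes and kernel flow for hierarchical parameter estimation. *Math. Comp.* 90, 2021.

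[4] G. Gasper and M. Rahman. *Basic Hypergeometric Series*, 2nd ed. Cambridge University Press, 2004.

[5] T. Hangelbroek, W. Madych, F. Narcowich and J. D. Ward. Cardinal interpolation with Gaussian kernels. *J. Fourier Anal. Appl.* 18, 2012.

[6] B. R. Hunt, T. Sauer and J. A. Yorke. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.* 27, 1992.

[7] T. Karvonen and C. J. Oates. Maximum likelihood estimation in Gaussian process regression is ill-posed. *J. Mach. Learn. Res.* 24, 2023.

[8] T. Karvonen and C. J. Oates. Why not to use the Gaussian kernel. arXiv:2608.26974, 2026.

[9] T. Karvonen, G. Wynne, F. Tronarp, C. J. Oates and S. Särkkä. Maximum likelihood estimation and uncertainty quantification for Gaussian process approximation of deterministic functions. *SIAM/ASA J. Uncertain. Quantif.* 8, 2020.

[10] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 2000.

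[11] W.-L. Loh and T.-K. Lam. Estimating structured correlation matrices in smooth Gaussian random field models. *Ann. Statist.* 28, 2000.

[12] V. Maz'ya and G. Schmidt. On approximate approximations using Gaussian kernels. *IMA J. Numer. Anal.* 16, 1996.

[13] F. J. Narcowich, J. D. Ward and H. Wendland. Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions. *Constr. Approx.* 24, 2006.

[14] R. B. Platte and T. A. Driscoll. Polynomials and potential theory for Gaussian radial basis function interpolation. *SIAM J. Numer. Anal.* 43, 2005.

[15] S. Pramanick and T. Karvonen. Lengthscale estimation for the Gaussian kernel and deterministic response functions. arXiv:2611.13930, 2026.

[16] A. Qaqish, S. Banerjee and D. Li. Sharp asymptotic theory of maximum likelihood estimation for Gaussian processes with an RBF kernel. arXiv:2610.10080, 2026.

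[17] C. E. Rasmussen and C. K. I. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.

[18] J. Sacks, W. J. Welch, T. J. Mitchell and H. P. Wynn. Design and analysis of computer experiments. *Statist. Sci.* 4, 1989.

[19] M. L. Stein. *Interpolation of Spatial Data*. Springer, 1999.

[20] A. L. Teckentrup. Convergence of Gaussian process regression with estimated hyper-parameters and applications in Bayesian inverse problems. *SIAM/ASA J. Uncertain. Quantif.* 8, 2020.

[21] A. W. van der Vaart and J. H. van Zanten. Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. *Ann. Statist.* 37, 2009.

[22] H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

[23] G. Wynne, F.-X. Briol and M. Girolami. Convergence guarantees for Gaussian process means with misspecified likelihoods and smoothness. *J. Mach. Learn. Res.* 22, 2021.

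[24] W. Xu and M. L. Stein. Maximum likelihood estimation for a smooth Gaussian random field model. *SIAM/ASA J. Uncertain. Quantif.* 5, 2017.
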